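\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\example}[2]{\begin{center}\parbox{0.9\columnwidth}{
\rule{0.9\columnwidth}{0.5mm}\\ \noindent{\bf Example~#1:} #2\\
\rule{0.9\columnwidth}{0.5mm}}\end{center}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm\,d}}
\newcommand{\av}{{\bf a}}
\newcommand{\vv}{{\bf v}}
\newcommand{\Tm}{{\bf T}}
\newcommand{\Id}{{\bf I}}
\newcommand{\Bc}{{\cal B}}
\newcommand{\Kc}{{\cal K}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{Tr}

\title{Optimally Weighted Reconstruction of\\ One-Dimensional Bandlimited Fields from\\
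Random Sensors: A Largest-Gap Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reconstruction of a bandlimited field from scattered sensors can be
stabilized by weighting the samples. We determine what the best nonnegative
weights achieve for a one-dimensional periodic field with $N$ harmonics and
independent, uniformly placed sensors. For every fixed $K\ge1$ there is a
constant $L(K)$ with the following property. If sensors are added one at a time
then, with probability tending to one as $N\to\infty$, a condition number at most
$K$ becomes achievable exactly when the largest gap between sensors falls to
$L(K)/N$ or below. This gives the limiting probability of success as a function
of the number of sensors. We compute $L(K)$ for $1\le K\le4.03$ and find its
growth for large $K$. In particular $L(1)=1$, so that about
$N(\log N+\log\log N)$ random sensors are necessary and sufficient to turn the
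reconstruction matrix into the identity.
\end{abstract}

\section{Introduction}

A network that monitors a physical quantity often collects its samples at
positions that the designer cannot choose. If the field is bandlimited, the sink
node recovers it by solving a Toeplitz system, and the condition number of this
system tells how much precision is lost. The sink can lower the condition number
by giving each sample a weight. Nordio, Chiasserini and Viterbo~\cite{Nordio}
recall a classical rule for the weights, and then study random networks without
weights. In this work we take their random network and let the sink use the best
weights.

The field is one-dimensional and periodic, with $N=2M+1$ harmonics. The sensor
positions are independent, uniformly distributed, and known to the sink. The
weights are nonnegative and may depend on all the positions.

Our question is the following: {\em how many random sensors are needed before
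some choice of weights brings the condition number down to a prescribed value
$K$, and which feature of the topology decides this?} The optimal weights solve
a semidefinite program that couples all the sensors. Nevertheless, for large $N$
the answer depends on a single number, the largest gap.

We obtain the following results, in which $K\ge1$ is fixed.
\begin{enumerate}
\item[{\em (i)}] There is a critical length $L(K)$ such that no network with a gap
longer than $L(K)/N$ can reach the condition number $K$. For a random network
this necessary condition is also sufficient, with probability tending to one as
$N\to\infty$, simultaneously for every number of sensors. The required number of
sensors follows a Gumbel law (Theorem~\ref{th:main}).
\item[{\em (ii)}] The reason is an inequality for nonnegative integrable functions
$g\neq h$ with spectrum in $[-2\pi,2\pi]$. If $\int g\ge K\int h$, then the set
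$\{g>h\}$ has measure at least $L(K)$, and equality forces it to be an interval
(Theorem~\ref{th:extremal}).
\item[{\em (iii)}] For $1\le K\le K_0\approx4.036$, the length $L=L(K)$ is the
solution in $[1,2)$ of
\[
1-\frac{\pi L}{2}\cot\frac{\pi L}{2}=K ,
\]
while $L(K)\sim\pi^{-1}\log K$ as $K\to\infty$ (Theorem~\ref{th:L}). We also find
the limit of the optimal condition number when the number of sensors is
proportional to $N\log N$.
\end{enumerate}

\section{Related work}

Feichtinger, Gr\"ochenig and Strohmer~\cite{FGS} bound the condition number
obtained with their adaptive weights in terms of the largest gap. Bass and
Gr\"ochenig~\cite{BG} apply bounds of this type to random points. Gr\"ochenig,
P\"otscher and Rauhut~\cite{GPR} show that, for any fixed $K>1$, a number of
samples of order $N\log N$ is enough even without weights. In these works the
rule for the weights is fixed in advance. Optimal weights are studied for general
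frames in~\cite{KOPT,CC}, and for perturbed grids in~\cite{WA}.

The case $K=1$ asks for a quadrature rule with nonnegative weights. Such a rule
exists when the largest gap is below a sufficiently small multiple of
$1/N$~\cite{MNW}. General bounds on the probability that random nodes support one
are given in~\cite{HLO}. The necessary gap condition for $K=1$ is classical, and
the corresponding extremal function appears in Logan's work~\cite{Logan}.
Babenko~\cite{Babenko} proved that a real trigonometric polynomial of degree $n$
with zero mean is nonnegative on a fraction at least $1/(n+1)$ of the circle.
Theorem~\ref{th:extremal} is the analogue on the line when $K=1$, and extends it
to every $K$. Bounds on the gaps of a Fourier frame in terms of its frame bounds
appear in~\cite{IP}. The comparison of an arbitrary set with an interval is
considered in~\cite{DS} for unweighted energy concentration.

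Two of our tools come from complex analysis. Lemma~\ref{le:transport} is a
half-plane form of the known fact that the Aleksandrov operator preserves
positivity and means and does not raise the degree of a trigonometric
polynomial; see~\cite{CMR} for this operator. The map that sends a set to an
interval is built from the Cauchy transform of its indicator, whose distribution
was computed by Stein and Weiss~\cite{SW}. The form of Theorem~\ref{th:main}, in
which a global property appears when its last local obstruction disappears, is
familiar from the connectivity of random networks~\cite{Penrose}.

Our work differs from the studies above in giving a condition that is
asymptotically both necessary and sufficient for random sensors. To our
knowledge the sharp threshold is new even for $K=1$.

\section{Weighted sampling of band-limited signals}
\label{sec:model}

Let $r$ sensors be located at $t_1,\ldots,t_r$ on the circle $[0,1)$, and let
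$\delta_r$ be the largest gap between neighbouring sensors. The field is
\[
p(t)=\sum_{k=-M}^{M}a_k\ee^{2\pi\ii kt}=\vv(t)^\dagger\av,\qquad
\vv(t)=[\ee^{-2\pi\ii kt}]_{k=-M}^{M}.
\]
Given weights $w_q\ge0$, the sink solves
\[
\Tm_w\hat{\av}=\sum_{q=1}^r w_q\,p(t_q)\vv(t_q),\qquad
\Tm_w=\sum_{q=1}^r w_q\vv(t_q)\vv(t_q)^\dagger .
\]
Let $\kappa=\lambda_{\max}/\lambda_{\min}$, with $\kappa=\infty$ for a singular
matrix. The adaptive weights give to each sensor half the total length of its two
adjacent gaps. For these weights and $2M\delta_r<1$ one has~\cite{FGS}
\begin{equation}
\kappa(\Tm_w)\le\left(\frac{1+2M\delta_r}{1-2M\delta_r}\right)^2 .
\label{eq:FGS}
\end{equation}
We study instead
\[
\kappa_r^*=\min\Big\{\kappa(\Tm_w):\ w_q\ge0,\ \sum_q w_q=1\Big\}.
\]
After rescaling, $\kappa^*_r\le K$ means that $\Id\preceq\Tm_w\preceq K\Id$ for
some $w\ge0$. Hermitian Toeplitz matrices form a real space of dimension $2N-1$,
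so by Carath\'eodory's theorem at most $2N-1$ of the weights need be nonzero.
Since $\Tm_w$ depends only on differences of frequencies, everything below holds
for any $N$ consecutive frequencies, with $N$ odd or even.

It is convenient to stretch the circle to length $N$ and unroll it. The network
becomes the periodic set $X=\{N(t_q+j):1\le q\le r,\ j\in\ZZ\}$. From now on a
{\em gap} is a component of $\RR\setminus X$, so the largest gap has length
$N\delta_r$.

Let $\Bc$ be the space of real, continuous, integrable functions $F$ such that
$\int F(x)\ee^{\ii\omega x}\dd x=0$ for $|\omega|\ge2\pi$, and let $\Bc_+$ be the
set of its nonnegative elements. These functions are entire. An example is
\[
\chi(x)=\left(\frac{\sin\pi x}{\pi x}\right)^2,\qquad 0\le\chi\le1,\qquad\int\chi=1 .
\]
For any function $f$ put $\|f\|_W=\sum_{j\in\ZZ}\sup_{[j,j+1]}|f|$. On a unit
interval $I$ we have $\sup_I|F|\le\int_I(|F|+|F'|)$, so Bernstein's inequality gives
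\begin{equation}
\|F\|_W+\|F'\|_W+\|F''\|_W\le C\|F\|_1,\qquad F\in\Bc .
\label{eq:bernstein}
\end{equation}
Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $K$.

We call a positive measure $\nu$ on $\RR$ a {\em $K$-measure} if
\begin{equation}
\int F\dd x\le\int F\dd\nu\le K\int F\dd x\qquad\mbox{for all }F\in\Bc_+ .
\label{eq:Kmeasure}
\end{equation}
Write $P(z,s)=\pi^{-1}\im\,(s-z)^{-1}$ for the Poisson kernel of the upper
half-plane $\HH$, and $P\nu(z)=\int P(z,s)\dd\nu(s)$. Testing (\ref{eq:Kmeasure})
with translates of $\chi$ gives two facts.
\begin{itemize}
\item Every closed unit interval has mass at most $3K$. Hence, along a vaguely
convergent sequence of $K$-measures, the integrals of any continuous $f$ with
$\|f\|_W<\infty$ converge. By (\ref{eq:bernstein}), the set of $K$-measures is
vaguely compact.
\item For $0<y\le1$ we have $P(x+\ii y,s)\ge y\chi(s-x)/(2\pi)$. With the bound on
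unit intervals and the semigroup property of $P$, this gives
\begin{equation}
P\nu(x+\ii y)\ge c\min(y,1)\quad(y>0),\qquad P\nu(x+\ii y)\le C\quad(y\ge1).
\label{eq:poisson}
\end{equation}
\end{itemize}
We define the {\em critical gap} as
\begin{equation}
L(K)=\max\{\ell:\ \mbox{some $K$-measure vanishes on }(-\ell/2,\ell/2)\}.
\label{eq:L}
\end{equation}
A $K$-measure vanishing on that interval has $c\le P\nu(\ii)\le C/\ell$. Thus
$L(K)$ is finite, and every $K$-measure has unbounded support. The maximum is
attained by compactness. The Poisson summation formula gives
\begin{equation}
\sum_{j\in\ZZ}F(s+j)=\int F,\qquad F\in\Bc,\ s\in\RR ,
\label{eq:summation}
\end{equation}
and therefore $L(K)\ge1$.

\begin{proposition}
\label{pr:necessary}
For every network, $\kappa_r^*\le K$ implies $N\delta_r\le L(K)$.
\end{proposition}
\begin{IEEEproof}
Let $\Id\preceq\Tm_w\preceq K\Id$, and let $\nu_w$ put mass $Nw_q$ at each point
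$N(t_q+j)$. For $F\in\Bc_+$, the function $N\sum_jF(N(t+j))$ is a nonnegative
trigonometric polynomial of degree at most $N-1$ and mean $\int F$. By the
Fej\'er--Riesz theorem it equals $|\vv(t)^\dagger\av|^2$ for some $\av$. Then
\begin{equation}
\int F\dd\nu_w=\av^\dagger\Tm_w\av,\qquad\int F\dd x=\av^\dagger\av .
\label{eq:rayleigh}
\end{equation}
So $\nu_w$ is a $K$-measure, and it vanishes on the largest gap.
\end{IEEEproof}

For arbitrary networks the converse is far from true.

\example{1}{Let $n=N-1$, and place sensors densely in the set where
$\cos2\pi nt>0$. The largest gap can be made as close as we wish to
$N/(2n)\approx1/2$. The corner entry of $\Tm_w$ has positive real part for all
nonzero weights, so $\kappa_r^*>1$. For $K>1$ we shall see that $L(K)>1$. Then
$N-1$ equally spaced sensors satisfy the gap condition for large $N$, although
$\Tm_w$ is singular.}

\section{Random networks: the largest gap decides}

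In this section $K$ is fixed and $L=L(K)$. Our main result says that a random
network avoids the behaviour of Example~1.

\begin{theorem}
\label{th:main}
Fix $K\ge1$, and let $t_1,t_2,\ldots$ be independent and uniform on $[0,1)$. With
probability tending to one as $N\to\infty$,
\[
\kappa_r^*\le K\quad\Longleftrightarrow\quad N\delta_r\le L
\qquad\mbox{for all $r$ simultaneously.}
\]
Moreover, if $\xi\in\RR$ is fixed and
\begin{equation}
r=\frac{N}{L}\big(\log N+\log\log N-\log L+\xi+o(1)\big),
\label{eq:r}
\end{equation}
then $\PP(\kappa_r^*\le K)\to\exp(-\ee^{-\xi})$.
\end{theorem}

A random network with this many sensors can contain several nearby gaps whose
total length slightly exceeds $L$. We must show that such a group does strictly
less harm than one gap of length $L$. We must also control the many small gaps,
and do so with an error below $1/\log N$, the scale on which the largest gap
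fluctuates.

\subsection{Comparing several gaps with one}

The proofs for this subsection are in the Appendix. The starting point is a way
to deform a measure without changing its bounds.

\begin{lemma}
\label{le:transport}
Let $B:\HH\to\HH$ be analytic, with $B(\ii y)/(\ii y)\to1$ as $y\to\infty$. If
$\nu$ is a $K$-measure, then $(P\nu)\circ B=P\nu_B$ for a $K$-measure $\nu_B$.
\end{lemma}

For a nonempty open set $E\subset\RR$ of finite measure $|E|$ we use
\begin{equation}
\Phi_E(z)=\int_E\frac{\dd s}{s-z},\qquad
B_E(z)=\frac{|E|}{2}\,\frac{1+\ee^{\Phi_E(z)}}{1-\ee^{\Phi_E(z)}} .
\label{eq:BE}
\end{equation}
Since $0<\im\Phi_E<\pi$ in $\HH$ and $\ii y\,\Phi_E(\ii y)\to-|E|$, the map $B_E$
satisfies the assumptions of Lemma~\ref{le:transport}. The function $\Phi_E$
extends continuously to $E$, where its imaginary part is $\pi$. Hence $B_E$ sends
$E$ into the single interval $(-|E|/2,|E|/2)$.

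\example{2}{Let $E=(-b,-a)\cup(a,b)$, with $0<a<b$. Then $B_E(z)=z-ab/z$, which
maps each of the two intervals onto $(a-b,b-a)$. A $K$-measure that avoids this
last interval is turned into a $K$-measure that avoids $E$. The distant part of
its support is copied to a neighbourhood of the pole $z=0$. These additional
points are what makes two gaps strictly better than one.}

For integrable $g$ and $h$ we write
\[
u=g-h,\qquad u_+=\max(u,0),\qquad D(g,h)=\int g-K\int h .
\]

\begin{lemma}
\label{le:margin}
If $g,h\in\Bc_+$ and $E$ is open with $|E|\le L$, then
\[
D(g,h)\le-c\,(L-|E|)\,\|u\|_1+C\,\|u_+\one_{E^c}\|_W .
\]
\end{lemma}

\begin{theorem}
\label{th:extremal}
Let $g,h\in\Bc_+$ satisfy $g\ne h$ and $\int g\ge K\int h$. Then
$|\{g>h\}|\ge L(K)$. If equality holds, then $\{g>h\}$ is an interval.
\end{theorem}

The equality case lets us go slightly beyond total length $L$, provided that no
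single gap is close to $L$.

\begin{lemma}
\label{le:strict}
For every $\eta>0$ there is $m=m(K,\eta)>0$ with the following property. Let $E$
be open, with $|E|\le L+m$ and with all components of length at most $L-\eta$.
Then for all $g,h\in\Bc_+$,
\[
D(g,h)\le-m\|u\|_1+m^{-1}\|u_+\one_{E^c}\|_W .
\]
\end{lemma}

By a dilation, Lemmas~\ref{le:margin} and~\ref{le:strict} also apply to functions
with spectrum in $[-2\pi\lambda,2\pi\lambda]$, where $1\le\lambda\le2$. The
lengths of $E$ and of its components are then multiplied by $\lambda$, and the
last term by an absolute constant.

\subsection{A sufficient condition on the topology}

We first describe what failure means.

\begin{lemma}
\label{le:dual}
If $\kappa_r^*>K$, there are nonnegative trigonometric polynomials $g,h$ of period
$N$ and degree at most $N-1$ such that $g\le h$ on $X$ and $\int_0^N(g-Kh)>0$.
\end{lemma}
\begin{IEEEproof}
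Consider the convex cone of pairs $(\Tm_w-{\bf Y},\,-\Tm_w-{\bf Z})$, where $w\ge0$
and ${\bf Y},{\bf Z}\succeq0$. It is closed: along a convergent sequence the trace
of the second component bounds $w$ and ${\bf Z}$, and then ${\bf Y}$ is bounded
too. The cone does not contain $(\Id,-K\Id)$. By separation there are Hermitian
matrices ${\bf G},{\bf H}$ with $\tr{\bf G}>K\tr{\bf H}$ and
\[
\tr\{{\bf G}(\Tm_w-{\bf Y})\}-\tr\{{\bf H}(\Tm_w+{\bf Z})\}\le0
\]
for all such $w,{\bf Y},{\bf Z}$. Thus ${\bf G},{\bf H}\succeq0$ and
$\vv(t_q)^\dagger({\bf G}-{\bf H})\vv(t_q)\le0$ for every $q$. Take
$g(x)=\vv(x/N)^\dagger{\bf G}\vv(x/N)$, and define $h$ from ${\bf H}$ in the same way.
\end{IEEEproof}

\begin{proposition}
\label{pr:sufficient}
There are an integer $J\ge2$ and a number $A_0$, depending only on $K$, such that
$\kappa_r^*\le K$ whenever the following hold for some $A\ge A_0$:
\begin{enumerate}
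\item[(a)] every gap has length at most $L(1-2/A)$;
\item[(b)] any $J$ or fewer distinct gaps that meet a common interval of length
$2A^3$ have total length at most $L+A^{-3/5}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
We shall choose a constant $\eta$, then $J$, then $A_0$. Suppose that
$\kappa_r^*>K$, take $g,h$ from Lemma~\ref{le:dual}, and let $u=g-h$. For
$s\in\RR$, multiply $g,h,u$ by the window $A^{-1}\chi((x-s)/A)$, and call the
products $g_s,h_s,u_s$. They are integrable, with spectrum in
$[-2\pi\lambda,2\pi\lambda]$ for $\lambda=1+1/A$. The window has integral one, so
\begin{equation}
\int_0^ND(g_s,h_s)\dd s=\int_0^N(g-Kh),\qquad
\int_0^N\|u_s\|_1\dd s=\int_0^N|u| .
\label{eq:average}
\end{equation}

Let $V_s=[s-A^3,s+A^3]$ and $\tau_s=\|u_s\one_{V_s^c}\|_W$. With
$\mu_j=\sup_{[j,j+1]}|u|$ we have
\[
\tau_s\le C\sum_{j:\,|j-s|\ge A^3-1}\frac{A\mu_j}{(j-s)^2}.
\]
The sequence $\mu_j$ has period $N$, and $\sum_{j=0}^{N-1}\mu_j\le C\int_0^N|u|$ by
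Bernstein's inequality for trigonometric polynomials. Therefore
\begin{equation}
\int_0^N\tau_s\dd s\le CA^{-2}\int_0^N|u| .
\label{eq:tail}
\end{equation}

Fix $s$, and let $\ell_1\ge\ell_2\ge\cdots$ be the lengths of the gaps that meet
$V_s$, followed by zeros. Let $E_j$ be the union of the $j$ longest of these gaps.
Since $u_s\le0$ on $X$, on a gap $I$ we have $u_s\le|I|^2\sup_I|u_s''|/8$. All
gaps are shorter than $L$, so (\ref{eq:bernstein}) gives
\begin{equation}
\|(u_s)_+\one_{E_j^c}\|_W\le C\ell_{j+1}^2\|u_s\|_1+\tau_s ,
\label{eq:small}
\end{equation}
with $C$ independent of $j$. We distinguish two cases.

{\em Case 1: $\ell_2\le\eta$.} Put $d=L-\ell_1$. By (a) we have $d\ge2L/A$, and
hence $L-\lambda\ell_1\ge d/2$. By (b) we have $\ell_2\le d+A^{-3/5}$. If
$d\ge A^{-3/5}$, it follows that $\ell_2^2\le2\eta d$. If $d<A^{-3/5}$, then
$\ell_2^2\le4A^{-6/5}\le2A^{-1/5}d$, which is again at most $2\eta d$ for large
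$A$. Lemma~\ref{le:margin} with $E=E_1$, together with (\ref{eq:small}), yields
\[
D(g_s,h_s)\le-(c/2-C\eta)\,d\,\|u_s\|_1+C\tau_s .
\]
We fix $\eta$ so that $c/2-C\eta\ge c/4$.

{\em Case 2: $\ell_2>\eta$.} Let $m=m(K,\eta/2)$ be given by
Lemma~\ref{le:strict}. For large $A$, condition (b) implies
\[
\lambda\ell_1\le L-\eta/2,\qquad\lambda|E_J|\le L+m,\qquad\ell_{J+1}\le(L+1)/J .
\]
The components of $E_J$ are the gaps themselves. Lemma~\ref{le:strict} and
(\ref{eq:small}) yield
\[
D(g_s,h_s)\le-\left(m-\frac{C}{mJ^2}\right)\|u_s\|_1+\frac{C}{m}\,\tau_s .
\]
We fix $J$ so that the bracket is at least $m/2$.

In both cases $D(g_s,h_s)\le-cA^{-1}\|u_s\|_1+C\tau_s$. Integrating in $s$ and
using (\ref{eq:average}) and (\ref{eq:tail}), we get
\[
\int_0^N(g-Kh)\le\left(-\frac{c}{A}+\frac{C}{A^2}\right)\int_0^N|u|\le0
\]
for large $A$. This contradicts the choice of $g$ and $h$.
\end{IEEEproof}

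\subsection{Probability of successful reconstruction}

We now prove Theorem~\ref{th:main}. We use L\'evy's theorem~\cite{Levy} on the
largest spacing of uniform points: for every $\xi\in\RR$,
\begin{equation}
\PP(r\delta_r-\log r\le\xi)\to\exp(-\ee^{-\xi})\qquad(r\to\infty).
\label{eq:levy}
\end{equation}
Let $R$ be the first $r$ for which $N\delta_r\le L$. For $r$ as in (\ref{eq:r}) we
have $rL/N-\log r\to\xi$, so $\PP(R\le r)\to\exp(-\ee^{-\xi})$. Both $\delta_r$ and
$\kappa_r^*$ are nonincreasing in $r$. By Proposition~\ref{pr:necessary}, it
remains to prove that $\PP(\kappa_R^*\le K)\to1$.

Fix $\zeta>0$, and let $r_-$ and $r_+$ satisfy (\ref{eq:r}) with $\xi=-\zeta$ and
$\xi=\zeta$. Put
\[
A=(\log N)^{3/2},\qquad\gamma=A^{-3/5}=(\log N)^{-9/10}.
\]
We show that, apart from an event of vanishing probability, the two conditions of
Proposition~\ref{pr:sufficient} hold at time $R$ whenever $r_-\le R\le r_+$.

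{\em Condition (b).} Adding a sensor preserves (b), so it is enough to check it at
time $r_-$. Suppose it fails. Enlarge the interval in (b) by $L+1$ on each side.
The enlarged interval contains at most $J$ disjoint sensor-free intervals of total
length at least $L+\gamma$. Move their endpoints inwards to the grid $\ZZ/n$, where
$n=\lceil4J/\gamma\rceil$. This leaves a sensor-free set of measure at least
$L+\gamma/2$ and, for large $N$, of diameter less than $N$.

Modulo $N$, the number of possible sets is at most
$Nn(CA^3n)^{2J}\le N(\log N)^{C}$. Since $r_-\ge(N/L)\log N$ for large $N$, the
probability that one of them is free of sensors is at most
\begin{equation}
N(\log N)^{C}\,\ee^{-r_-(L+\gamma/2)/N}
\le(\log N)^{C}\exp\left(-\frac{(\log N)^{1/10}}{2L}\right)\to0 .
\label{eq:union}
\end{equation}

{\em Condition (a).} Let $L'=L(1-2/A)$. At time $R$ no gap is longer than $L$, so
it is enough to exclude lengths in $(L',L]$ at all times between $r_-$ and $r_+$.
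With $r$ sensors, the gap on a given side of a given sensor is longer than $\ell$
with probability $(1-\ell/N)^{r-1}$. Its length is therefore in $(L',L]$ with
probability at most
\[
\frac{L-L'}{N}\;r\left(1-\frac{L'}{N}\right)^{r-2}=O\left(\frac{1}{NA}\right)
\]
uniformly for $r_-\le r\le r_+$. Here we used $r\ee^{-rL/N}=O(1)$ and
$r(L-L')/N\to0$, and the constants depend on $\zeta$. Every gap that occurs in this
period is either present at time $r_-$ or created next to a newly added sensor.
This makes $r_-+2(r_+-r_-)=O(N\log N)$ candidates, so the total probability is
$O(A^{-1}\log N)\to0$.

It follows that
\[
\liminf_{N\to\infty}\PP(\kappa_R^*\le K)\ge\exp(-\ee^{-\zeta})-\exp(-\ee^{\zeta}).
\]
Letting $\zeta\to\infty$ completes the proof of Theorem~\ref{th:main}.

\subsection{Summary}

The proof rests on three facts:
\begin{itemize}
\item shortening a critical gap produces a margin linear in the length removed,
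while the surrounding small gaps have only a quadratic cost;
\item splitting the critical length among several sizeable gaps produces a fixed
margin;
\item in a random network near the threshold, the length of a group of nearby gaps
exceeds the critical length by too little to use up these margins.
\end{itemize}
What remains is to compute $L(K)$.

\section{Some analytic results on the critical gap}

For $|x|<1$ let
\[
\psi(x)=1-\pi x\cot\pi x=\sum_{j\ge1}\frac{2x^2}{j^2-x^2}.
\]
On $(0,1)$ the ratio $\psi(x)/x^2$ increases from $\pi^2/3$ to infinity. Let
$\alpha_0\approx0.783$ be the point where it equals $2\pi^2/3$, and let
$K_0=\psi(\alpha_0)\approx4.036$.

\begin{theorem}
\label{th:L}
The function $L(K)$ is strictly increasing on $[1,\infty)$. For $1\le K\le K_0$ it
is the solution in $[1,2)$ of $\psi(L/2)=K$; in particular $L(1)=1$. As
$K\to\infty$,
\[
L(K)=\frac{1}{\pi}\log K+O(\log\log K).
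\]
\end{theorem}

\subsection{Closed form}

Let $\alpha\in[1/2,1)$ solve $\psi(\alpha)=K$. It is the smallest positive zero of
\[
S(x)=\cos\pi x+(K-1)\frac{\sin\pi x}{\pi x}=\frac{\sin\pi x}{\pi x}\,\big(K-\psi(x)\big).
\]
We first construct a $1$-measure $\sigma$ that has mass $1-1/K$ at the origin and
is otherwise supported on the zeros of $S$. For $K=1$ take unit masses at the
half-integers, by (\ref{eq:summation}). For $K>1$ put $b=(K-1)/\pi$ and take the
Clark measure~\cite{CMR} defined by
\[
P\sigma=\re\frac{1+\Theta}{1-\Theta}=1+2\re\sum_{j\ge1}\Theta^j,\qquad
\Theta(z)=\ee^{2\pi\ii z}\,\frac{b+\ii z}{b-\ii z}.
\]
For $F\in\Bc$, $y>0$ and $j\ge1$, the function $F(z)\Theta(z+\ii y)^j$ is in the
Hardy space $H^1(\HH)$, so its integral over $\RR$ is zero. Thus
$P\sigma(x+\ii y)\dd x$ is a $1$-measure, and so is its vague limit $\sigma$.

On the real line $\Theta=\ee^{\ii\theta}$, where $\theta(x)=2\pi x+2\arctan(x/b)$.
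The measure $\sigma$ consists of the masses $2\pi/\theta'(x)$ at the points where
$\Theta(x)=1$. These are the real zeros of $b\sin\pi x+x\cos\pi x=xS(x)$. The mass
at the origin is $\pi b/(1+\pi b)=1-1/K$, as required.

Now remove the mass at the origin and multiply the rest by $K$. The resulting
measure $\nu$ vanishes on $(-\alpha,\alpha)$ and satisfies
\[
\int F\dd\nu=K\int F-(K-1)F(0),\qquad F\in\Bc_+ .
\]
By (\ref{eq:summation}) we have $0\le F(0)\le\int F$, so $\nu$ is a $K$-measure.
Hence $L(K)\ge2\alpha$.

For the opposite inequality let $K\le K_0$, and put
\[
u(x)=\frac{S(x)^2}{K^2(1-x^2/\alpha^2)},\qquad g=\chi,\qquad h=\chi-u .
\]
The function $u$ is entire, integrable and of type at most $2\pi$, so $u\in\Bc$.
It satisfies $u(0)=1$, and $u\le0$ for $|x|\ge\alpha$. We claim that $h\ge0$.

For $|x|<\alpha$ put $y=(1-x^2/\alpha^2)^{1/2}$. Since
$u=\chi\,(1-\psi/K)^2/y^2$, we need to show that $\psi(x)\ge(1-y)K$. With
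$d_j=\alpha^2/(j^2-\alpha^2)$, the series for $\psi$ gives
\begin{equation}
\psi(x)-(1-y)K=2y(1-y)\sum_{j\ge1}d_j\,\frac{1-d_jy}{1+d_jy^2}.
\label{eq:series}
\end{equation}
From $2/(1-\alpha^2)\le K/\alpha^2\le2\pi^2/3$ we get $\alpha^2<3/4$, so $d_j<3$.
The derivative in $y$ of the $j$-th term of the sum has the sign of
$d_jy^2-2y-1$, which is negative on $[0,1]$. The sum is therefore at least its
value at $y=1$, namely
\[
\sum_{j\ge1}\left(\frac{2\alpha^2}{j^2}-d_j\right)
=\frac{\pi^2\alpha^2}{3}-\frac K2\ge0 .
\]
This proves the claim.

Integrating against $\sigma$ gives $\int u=1-1/K$. Thus $\int h=1/K$ and
$D(g,h)=0$. Theorem~\ref{th:extremal} now gives $L(K)\le|\{u>0\}|=2\alpha$. This
proves the formula, and shows that equality occurs in Theorem~\ref{th:extremal}
for $K\le K_0$.

\subsection{Monotonicity and growth}

Let a $K$-measure vanish on $(-L/2,L/2)$, with $L=L(K)$. For small $\rho>0$, move
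its mass in $[L/2,L/2+\rho)$ to the point $L/2+\rho$. By (\ref{eq:bernstein}) the
integral of any $F\in\Bc_+$ changes by at most $C\rho\int F$. After normalization
we get a $K'$-measure with $K'=(K+C\rho)/(1-C\rho)$ that vanishes on a longer
interval. Since $K'\to K$ as $\rho\to0$, the function $L$ is strictly increasing.

For an upper bound on $L$, put $\alpha=L/2$ and use
$F(x)=\chi(\sqrt{x^2-\alpha^2})$, which belongs to $\Bc_+$. For $|x|\ge\alpha$ it is
at most $\min\{1,(|x|-\alpha)^{-2}\}$. If $\nu$ attains (\ref{eq:L}), then
\[
\left(\frac{\sinh\pi\alpha}{\pi\alpha}\right)^2=F(0)\le\int F\le\int F\dd\nu\le C_1K
\]
with an absolute constant $C_1$. Hence $\pi L\le\log K+2\log L+O(1)$.

For a lower bound, recall that every $F\in\Bc_+$ equals $|f|^2$ for some $f\in L^2$
with spectrum in $[-\pi,\pi]$. Fuchs~\cite{Fuchs} showed that the least fraction of
the energy of such an $f$ outside $(-\ell/2,\ell/2)$ is asymptotic to
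$\pi\sqrt{8\ell}\,\ee^{-\pi\ell}$ as $\ell\to\infty$. For large $\ell$ and
$K=\ee^{\pi\ell}$, the measure $K\dd x$ restricted to $|x|\ge\ell/2$ is therefore a
$K$-measure. Thus $\pi L(K)\ge\log K$ for large $K$, and Theorem~\ref{th:L} is proved.

\subsection{Consequences and comparison}

\begin{corollary}
\label{co:limit}
Let the sensors be independent and uniform, and let $r\sim(N/\ell)\log N$ for a
fixed $\ell>0$. Then $\kappa_r^*$ converges in probability to the finite constant
$\Kc(\ell)=\inf\{K\ge1:L(K)\ge\ell\}$. We have $\Kc(\ell)=1$ for $\ell\le1$, and
\[
\Kc(\ell)=1-\frac{\pi\ell}{2}\cot\frac{\pi\ell}{2}
\qquad\mbox{for }1\le\ell\le2\alpha_0\approx1.566 .
\]
\end{corollary}
\begin{IEEEproof}
By (\ref{eq:levy}), $N\delta_r\to\ell$ in probability. If $1\le K<\Kc(\ell)$, then
$L(K)<\ell$. If $K>\Kc(\ell)$, then $L(K)>\ell$ by strict monotonicity. Apply
Theorem~\ref{th:main} in both cases, and Theorem~\ref{th:L} for the values.
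\end{IEEEproof}

\example{3}{Let $K=1$ and $n=N-1$. The equation $\Tm_w=\Id$ says that the weights
form a quadrature rule that is exact for trigonometric polynomials of degree $n$.
With $r=(n+1)(\log n+\log\log n+\xi+o(1))$ uniform random nodes, such a rule with
nonnegative weights exists with probability tending to $\exp(-\ee^{-\xi})$. Once
these weights are known, the sink obtains every coefficient as
$a_k=\sum_qw_q\,p(t_q)\ee^{-2\pi\ii kt_q}$, without solving a linear system.}

The adaptive weights do not approach condition number one for any $\ell$ in
Corollary~\ref{co:limit}. To see this, repeat the count (\ref{eq:union}) with
$J=2$, with $\ell$ in place of $L$, and with any fixed small $\gamma>0$. It shows
that the other gaps within distance $A^3$ of the largest one have maximal length
tending to zero in probability. Centred at the largest gap, the measure $\nu_w$ of
the adaptive weights thus converges to Lebesgue measure with the mass of
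$(-\ell/2,\ell/2)$ moved to the two endpoints.

The difference between this limit and Lebesgue measure is nonzero and compactly
supported. Its Fourier transform cannot vanish on an interval, so it does not
annihilate all translates of $\chi$. The masses that $\nu_w$ gives to unit
intervals are at most $1+N\delta_r$, so we may pass to the limit in
(\ref{eq:rayleigh}). Hence some eigenvalue of $\Tm_w$ stays away from the mean
eigenvalue, which is one.

Table~\ref{tab:values} lists the sharp constant $1/L(K)$ in the required number of
sensors. Its last row is the constant $(\sqrt K+1)/(\sqrt K-1)$ that is needed if
the condition number is to be certified by (\ref{eq:FGS}).

\begin{table}[ht]
\caption{Critical gap, and asymptotic number of sensors in units of $N\log N$}
\label{tab:values}
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|}\hline
Target $K$ & 1 & 1.5 & 2 & 3 & 4\\ \hline\hline
Critical gap $L(K)$ & 1 & 1.169 & 1.292 & 1.457 & 1.563\\ \hline
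Sensors, optimal weights & 1 & 0.855 & 0.774 & 0.686 & 0.640\\ \hline
Sensors, bound (\ref{eq:FGS}) & $\infty$ & 9.899 & 5.828 & 3.732 & 3\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}

We studied the best condition number that nonnegative weights can give when a
one-dimensional bandlimited field is sampled at independent uniform positions.
For each fixed target, and with probability tending to one as the bandwidth grows,
the target becomes achievable with the very sensor that closes the last
supercritical gap. This determines the limiting distribution of the required
number of sensors.

For $K>K_0$ the threshold theorem holds with $L(K)$ given by (\ref{eq:L}), but we
have not found a closed form for this constant. Our results are asymptotic, and
they do not cover targets that grow with $N$ or fields in several dimensions.

\appendix[Proofs of the gap comparison]

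\subsection{Proof of Lemma~\ref{le:transport}}

The Nevanlinna representation of $B$ gives $\im B(z)\ge\im z$. By
(\ref{eq:poisson}), the positive harmonic function $(P\nu)\circ B$ is bounded for
$\im z\ge1$. It is therefore the Poisson integral of a positive measure $\nu_B$,
which is the vague limit as $y\downarrow0$ of the measures
\begin{equation}
\nu_y=P\nu\big(B(x+\ii y)\big)\dd x .
\label{eq:nuy}
\end{equation}
It is enough to show that each $\nu_y$ is a $K$-measure. For $F\in\Bc_+$ define
\[
\tilde F(s)=\int F(x)\,P\big(B(x+\ii y),s\big)\dd x .
\]
This function is continuous and nonnegative. By Tonelli's theorem,
\[
\int\tilde F=\int F,\qquad\int\tilde F\dd\nu=\int F\dd\nu_y .
\]
So we only need $\tilde F\in\Bc$. For $\omega\ge2\pi$,
\[
\int\tilde F(s)\ee^{\ii\omega s}\dd s
=\int F(x)\ee^{\ii\omega x}\;\ee^{\ii\omega(B(x+\ii y)-x)}\dd x .
\]
The function $F(z)\ee^{\ii\omega z}$ belongs to $H^1(\HH)$. The other factor is
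analytic and bounded in $\HH$, because $\im B(z+\ii y)\ge\im z$. The product is in
$H^1(\HH)$, so its integral is zero. Negative frequencies follow by conjugation.

\subsection{Proof of Lemma~\ref{le:margin}}

Put $\epsilon=L-|E|$. We construct a $K$-measure $\nu'$ such that
\begin{equation}
\nu'(E)=0,\qquad\int|u|\dd\nu'\ge c\,\epsilon\|u\|_1\quad\mbox{for all }u\in\Bc .
\label{eq:goal}
\end{equation}
The lemma then follows from
\begin{equation}
D(g,h)\le\int u\dd\nu'=-\int|u|\dd\nu'+2\int u_+\dd\nu'
\label{eq:split}
\end{equation}
and from $\int u_+\dd\nu'\le3K\|u_+\one_{E^c}\|_W$.

If $E$ is empty, take Lebesgue measure. Otherwise let $\nu$ attain (\ref{eq:L}),
and take $\nu'=\nu_B$ with
\[
B=B_E+\frac{\epsilon}{3}\log\frac{L+B_E}{L-B_E}.
\]
The logarithm has imaginary part in $(0,\pi)$ and stays bounded as $B_E\to\infty$.
So $B$ satisfies the assumptions of Lemma~\ref{le:transport}. It extends
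continuously to $E$, where it is real and
\[
|B|<\frac{|E|}{2}+\frac{\epsilon\log3}{3}\le\frac L2 .
\]
Since $P\nu$ extends continuously by zero to $(-L/2,L/2)$, the densities
(\ref{eq:nuy}) tend to zero locally uniformly on $E$. Thus $\nu'(E)=0$.

Where $|B_E|\ge L$, the logarithm has imaginary part at least $\pi/2$, so
$\im B\ge\epsilon/2$. By (\ref{eq:poisson}), the density of $\nu_y$ is at least
$c\epsilon$ outside the set
\[
U_y=\{x:|B_E(x+\ii y)|<L\}.
\]
To bound its measure, consider $\Psi=-1/(B_E+\ii L)$. This function maps $\HH$ into
$\HH$ and satisfies $-\ii y\Psi(\ii y)\to1$ as $y\to\infty$. It is therefore the
Cauchy transform of a probability measure, and $\int\im\Psi(x+\ii y)\dd x=\pi$. On
$U_y$ the integrand is at least $1/(4L)$. Hence $|U_y|\le4\pi L$.

We now use the Logvinenko--Sereda theorem in $L^1$~\cite{Kovrijkine}. It states
that if a measurable set $V$ occupies at least half of every interval of length
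$a$, then $\int_V|u|\ge c(a)\|u\|_1$ for all $u\in\Bc$, with $c(a)>0$ depending only
on $a$. Taking $V=U_y^c$ and $a=8\pi L$, we get
$\int|u|\dd\nu_y\ge c\epsilon\|u\|_1$. Letting $y\downarrow0$ gives (\ref{eq:goal}).

\subsection{Proof of Theorem~\ref{th:extremal}}

Let $E=\{u>0\}$, and suppose that $|E|\le L$. Since $D(g,h)\ge0$ and $u\ne0$,
Lemma~\ref{le:margin} forces $|E|=L$. In the preceding construction we then have
$\epsilon=0$ and $B=B_E$. By (\ref{eq:split}), $u$ vanishes on the support of $\nu'$.

Suppose that the closure $\bar E$ is not an interval, and let $(b,b')$ be a bounded
component of its complement. The zeros of $u$ are isolated, so $E$ contains an
interval ending at $b$ and an interval starting at $b'$. On $(b,b')$ the function
$\Phi_E$ is real analytic, has positive derivative, and increases from $-\infty$ to
$+\infty$. Hence $B_E=-(L/2)\coth(\Phi_E/2)$ takes every real value $s$ with
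$|s|>L/2$ at a point $x(s)\in(b,b')$, and is conformal near that point.

A point lies outside the support of a positive measure exactly when its Poisson
integral extends continuously by zero to a real neighbourhood of the point. Since
$P\nu'=(P\nu)\circ B_E$, the point $x(s)$ is in the support of $\nu'$ whenever $s$
is in the support of $\nu$. The support of $\nu$ is unbounded. So the entire
function $u$ has infinitely many zeros in $(b,b')$, which is impossible.

Thus $\bar E$ is an interval, and $u\ge0$ on it. Suppose that $u(x_0)=0$ at an
interior point. Then $u=O(\rho^2)$ on $[x_0-\rho,x_0+\rho]$. Applying
Lemma~\ref{le:margin} to $E\setminus[x_0-\rho,x_0+\rho]$ gives
\[
D(g,h)\le-2c\rho\|u\|_1+O(\rho^2),
\]
which is negative for small $\rho$. Hence $u$ has no such zero, and $E$ is an interval.

\subsection{Proof of Lemma~\ref{le:strict}}

Suppose that the statement fails with $m=1/n$ for every $n$, and let
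$E_n,g_n,h_n$ be counterexamples. The inequality is trivial for $u=0$, so we may
normalize $\|u_n\|_1=1$. With $e_n=\|(u_n)_+\one_{E_n^c}\|_W$ we have
\begin{equation}
-\frac1n+ne_n<D(g_n,h_n)=\int u_n-(K-1)\int h_n\le1 .
\label{eq:counter}
\end{equation}
In particular $e_n\to0$.

If $K>1$, then (\ref{eq:counter}) bounds $\int h_n$, and hence $\int g_n$. If $K=1$,
then $D$ depends only on $u_n$. In that case we replace $h_n$ by
\[
3\sum_j\chi(x-j-1/2)\sup_{[j,j+1]}|u_n|\ \ge\ |u_n(x)|
\]
and $g_n$ by $u_n+h_n$. By (\ref{eq:bernstein}) the integrals are again bounded.

Since $\int u_n\ge-1/n$ and $\|u_n\|_1=1$, we have
$\int_{E_n}(u_n)_+\ge1/2-o(1)$. After a translation we may assume that
$u_n(0)\ge1/(3L)$ for large $n$. The functions $g_n,h_n$ are uniformly bounded on
$\RR$ and of type at most $2\pi$. Along a subsequence they converge locally
uniformly to $g,h$, which belong to $\Bc_+$ by Fatou's lemma and the Paley--Wiener
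theorem. Their difference $u$ satisfies $u(0)>0$.

Since $e_n\to0$, every compact subset of $\{u>0\}$ is contained in $E_n$ for large
$n$. It follows that
\begin{equation}
|\{u>0\}|\le L,\qquad\mbox{and all components of $\{u>0\}$ have length at most }L-\eta .
\label{eq:limitset}
\end{equation}

It remains to show that $D(g,h)\ge0$, although some mass may escape to infinity.
Fix $\rho\in(0,1]$ with $[-\rho,\rho]\subset\{u>0\}$. Let $\chi_a(x)=\chi(x/a)$,
where $a\ge1$ is so large that $(1+1/a)(L-\rho)\le L$. For large $n$ the open set
$E_n\setminus[-\rho,\rho]$ has measure at most $L-\rho$. On $[-\rho,\rho]$ we have
$1-\chi_a\le Ca^{-2}$. Lemma~\ref{le:margin}, applied to this set with
$\lambda=1+1/a$, gives
\[
D\big((1-\chi_a)g_n,(1-\chi_a)h_n\big)\le C(e_n+a^{-2}).
\]
Subtract this from (\ref{eq:counter}) and let $n\to\infty$. Since $\chi_a$ is
integrable, dominated convergence gives $D(\chi_ag,\chi_ah)\ge-Ca^{-2}$. Letting
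$a\to\infty$ yields $D(g,h)\ge0$. By Theorem~\ref{th:extremal} this contradicts
(\ref{eq:limitset}).

\end{document}
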